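# Sharp Averaging and Exact Plan Response for JKO Schemes with Estimated Ground Geometry on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Which flow does the JKO scheme follow when its ground metric is re-estimated before every step, and how closely? A quantitative answer is known for smooth finite-dimensional local models. We give one on the whole space $\mathcal P_2(\mathbb R^d)$, with unregularized Mahalanobis transport. The energy consists of the entropy and of possibly nonconvex potential and interaction terms with bounded Hessians. The initial state needs only finite Fisher information. For an arbitrary sequence of metrics with bounded inverses, the scheme stays within $O(\tau)$ of the flow driven by that sequence. If the inverse metric is estimated with bias $\beta$ and root-mean-square error $\sigma$, the distance to the population flow is $O(\beta+\sigma\sqrt\tau+\tau)$. All three terms are sharp, and the constant is dimension-free. We also compute the plan-response velocity in closed form. It never slows the decrease of the energy, and it can account for the entire bias.

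## 1 Introduction

The error analysis of the Jordan–Kinderlehrer–Otto (JKO) scheme rests on a fixed metric. Each step satisfies a variational inequality for one squared distance, and these inequalities telescope. If the metric is estimated from a new batch at every step, the distance changes by a nonvanishing amount about $1/\tau$ times, and the sum no longer telescopes. *Does the scheme still track a definite flow at the optimal rate?*

Anonymous (2027) studied this problem in finite-dimensional local models. Their Theorem 5 bounds the distance to the population flow by $B^{-1}+\sqrt{\tau/B}+\tau+e_\tau$, where $B$ is the batch size and $e_\tau$ the accumulated solver error. It assumes an invariant region, Lipschitz velocity fields, a uniform expansion of the update in $\tau$, and independent batches. Their Theorems 2 and 3 isolate the leading contribution of the moving transport plan, at fixed entropic regularization. These arguments do not extend to the JKO scheme for the entropy on Wasserstein space, whose velocity field contains $\nabla\log\rho$ and is not even continuous in $W_2$.

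We prove three results for that scheme.

- **Exact plan response.** The difference between the full and frozen velocities is given by a Schur complement with respect to the Helmholtz decomposition. This determines its sign and its null set at every batch size (Theorem 2; Proposition 3).
- **First order under arbitrary switching.** The discretization error is $O(\tau)$ with no regularity of the metric in time (Theorem 4).
- **Sharp averaging.** The four-term error bound holds on $\mathcal P_2(\mathbb R^d)$, with no invariant region, field regularity or update expansion assumed. This is our main result (Theorem 5). It is uniform in time under strong convexity (Corollary 6), and convergence persists under any stationary ergodic refreshment (Theorem 7).

**Relation to existing work.** For a fixed metric, convergence is due to Jordan et al. (1998) and the rate $O(\tau)$ to Ambrosio et al. (2008). Kopfer (2018) treats metrics that are log-Lipschitz in time. Rankin & Wong (2024) and Deng et al. (2026) treat costs that vary in space but not between steps. Closest to our averaging problem, Mielke et al. (2023) alternate between two dissipation potentials in a Banach space. They prove convergence, without a rate, to the flow in which the dual potentials are added; see Split-step (2026) for finitely many potentials. It is therefore expected that inverse metrics should average. To our knowledge, the error bounds on Wasserstein space are new.

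Several ingredients have precedents. The frozen control is that of Anonymous (2027). Peyré et al. (2026) express the cost Hessian of the transport value as minus a squared distance to gradient fields, and the same projection appears in Theorem 2. Our dissipation identity is an exact form of the five-gradients argument (De Philippis et al., 2016; Di Marino & Santambrogio, 2022). Differentiating $W_2$ and integrating by parts against a Brenier map follows Bolley et al. (2012) and Alfonsi et al. (2015). Reading the Hessian of a transport potential as a diffusion matrix is related to the Stein kernels of Fathi (2019). The new steps are a comparison inequality between JKO steps taken in different metrics, and a splitting of two steps along a common part of their inverse metrics.

## 2 The Target Flow and the Variational Model

For a symmetric matrix $G\succ0$, let $W_G^2$ be the optimal transport cost for $(x-y)^\top G(x-y)$, so that $W_I=W_2$. We call $M=G^{-1}$ the *mobility*. On $\mathcal P_2(\mathbb R^d)$ define

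$$F(\mu)=\int\mu\log\mu+\int V\,d\mu+\frac12\iint U(x-y)\,d\mu(x)\,d\mu(y),\qquad \mathsf R_\tau(\rho,G)=\arg\min_\mu\Big\{F(\mu)+\frac{W_G^2(\mu,\rho)}{2\tau}\Big\}.\tag{1}$$

Write

$$s_\mu=\nabla\mu/\mu,\qquad \eta_\mu=\nabla V+\nabla U*\mu,\qquad \xi_\mu=s_\mu+\eta_\mu,\qquad \mathcal I(\mu)=\int|\xi_\mu|^2d\mu,$$

with $\mathcal I(\mu)=\infty$ if $\mu\notin W^{1,1}_{\rm loc}$. The symbol $|\cdot|$ denotes the Euclidean or operator norm. We use $\mathsf E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, $L^2$ product and $L^2$ norm over transported mass. Expectation over the estimated geometry is written $\mathbb E$.

**Assumption 1 (Energy, initial state and step).** The functions $V,U$ are $C^2$, $U$ is even, and $\sup|\nabla^2V|+2\sup|\nabla^2U|\le L$. The initial state $\rho_0\in\mathcal P_2(\mathbb R^d)$ satisfies $\mathcal I(\rho_0)\le\mathcal I_0$ for a constant $\mathcal I_0>0$. All mobilities satisfy $0\prec M\preceq\Lambda I$, and $\tau\Lambda L\le1/2$.

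This assumption is in force throughout. It makes the minimizer in (1) unique. For any coupling of $X\sim\mu$ and $X'\sim\mu'$ it gives

$$\|\eta_\mu(X)-\eta_{\mu'}(X')\|\le L\|X-X'\|.\tag{2}$$

**Flows.** Given mobilities $M_1,M_2,\dots$, put $M(t)=M_k$ on $((k-1)\tau,k\tau]$. Let $\nu^M$ start at $\rho_0$ and follow the $W_{G_k}$-gradient flow of $F$ on the $k$th interval. It solves

$$\partial_t\nu=\nabla\cdot\big(\nu\,M(t)\,\xi_\nu\big).\tag{3}$$

Equivalently, $\nu_t^M$ is the law of the solution of $dY_t=-M(t)\eta_{\nu_t}(Y_t)\,dt+\sqrt{2M(t)}\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion.

**Exact and numerical paths.** Let $\mathcal R$ be the set of $\mu\in\mathcal P_2(\mathbb R^d)$ with a positive, locally Lipschitz density and $\mathcal I(\mu)<\infty$. A *regular step* from $\rho$ to $\mu$ is any pair $\rho,\mu\in\mathcal R$ together with a choice of $G$ and $\tau$. The $W_G$-optimal map from $\mu$ back to $\rho$ is then a diffeomorphism of the form

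$$x\mapsto x+\tau M\nabla f(x),\qquad G+\tau\nabla^2f\succ0\tag{4}$$

(Appendix A.1). The *residual* of the step is $\epsilon=\|\nabla f-\xi_\mu\|_{L^2(\mu)}$. It is the norm of the Wasserstein gradient of the objective in (1), a measure of solver accuracy used by Cheng et al. (2024). An exact step from $\rho\in\mathcal R$ is regular and has $\epsilon=0$ (Appendix A.2).

The *exact path* is $\rho_k=\mathsf R_\tau(\rho_{k-1},G_k)$, and for it we set $e_\tau=0$. A *numerical path* is any sequence $\rho_0,\dots,\rho_n\in\mathcal R$, and for it we set $e_\tau=\tau\sum_{k=1}^n\epsilon_k$.

## 3 Comparing JKO Endpoints Across Geometries

For a regular step from $\rho$ to $\mu$, take $X\sim\mu$ and put

$$g=\nabla f(X),\qquad H=\nabla^2f(X),\qquad D=\tau\,\mathsf E\operatorname{tr}\big[H(G+\tau H)^{-1}H\big]\ge0.$$

Primes denote the same objects for a second regular step, which may have a different metric and step size.

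**Proposition 1 (Dissipation and comparison).** *Every regular step satisfies*

$$D=\big\langle s_\rho(X+\tau Mg)-s_\mu(X),\,g\big\rangle.\tag{5}$$

*For two regular steps, let $N\succ0$ satisfy $N\preceq M$ and $N\preceq M'$, and let $0\le r<\tau$ and $0\le r'<\tau'$. Couple $X$ and $X'$ so that $Z=X+rNg$ and $Z'=X'+r'Ng'$ are optimally coupled for $W_2$. Then*

$$\big\langle Z-Z',\,N\big(s_\mu(X)-s_{\mu'}(X')\big)\big\rangle\ge-2\Lambda^2(rD+r'D').\tag{6}$$

*For $r=r'=0$, the left side is nonnegative for all $\mu,\mu'\in\mathcal R$ and all $N\succ0$.*

Inequality (6) uses the Euclidean distance $W_2$ whatever the metrics of the two steps are. Its defect is controlled by $D$. The product in (5) is also Euclidean, so the defects along a path sum to at most a constant multiple of $\mathcal I_0$, plus solver terms. Together these facts replace the telescoping of variational inequalities.

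## 4 Coupling Motion Without Regularization

Choose linear coordinates in which the population metric is $G^\star=I$. Fix $\rho\in\mathcal P_2(\mathbb R^d)$ with $\mathcal I(\rho)<\infty$ and write $\xi=\xi_\rho$. For each candidate $\mu$, let $T_\mu$ be the $W_2$-optimal map from $\rho$ to $\mu$. At zero regularization the frozen update of Anonymous (2027) becomes

$$\mathsf R^{\rm fr}_\tau(\rho,G)=\arg\min_\mu\Big\{F(\mu)+\frac1{2\tau}\int(T_\mu-x)^\top G\,(T_\mu-x)\,d\rho\Big\}.$$

Let $\mathcal T$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\rho;\mathbb R^d)$. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal T$ and $\mathcal T^\perp$. The inverses $(PGP)^{-1}$ and $(QMQ)^{-1}$ are taken on these subspaces.

**Theorem 2 (Plan response on Wasserstein space).** *The frozen update exists and is unique. Put $v=-PM\xi$ and $v^{\rm fr}=-(PGP)^{-1}\xi$. For every $\varphi\in C^2$ with bounded Hessian, as $\tau\to0$,*

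$$\frac1\tau\int\varphi\,d\big(\mathsf R_\tau(\rho,G)-\rho\big)\to\langle\nabla\varphi,v\rangle,\qquad \frac{F(\mathsf R_\tau(\rho,G))-F(\rho)}\tau\to\langle\xi,v\rangle,\tag{7}$$

*and the same holds for $\mathsf R_\tau^{\rm fr}$ with $v^{\rm fr}$. For random $G$, these limits commute with $\mathbb E$. The contrast $v^{\rm act}=v-v^{\rm fr}$ satisfies*

$$v^{\rm act}=-PMQ\,(QMQ)^{-1}QM\xi,\qquad \langle\xi,v^{\rm act}\rangle\le-\Lambda^{-1}\|QM\xi\|^2.\tag{8}$$

*Hence $\mathbb Ev^{\rm act}=0$ if and only if $QM\xi=0$ almost surely. If $\rho$ is positive and $C^2$, then $QM\xi=0$ if and only if $M$ commutes with $\nabla\xi(x)$ for every $x$.*

*Finally, let $G=I+\widehat h_B$, where $\mathbb E|\widehat h_B|^3=o(B^{-1})$ and $B\,\mathbb E[\widehat h_B\otimes\widehat h_B]\to\sum_jh_j\otimes h_j$ for finitely many symmetric matrices $h_j$. Then, in $L^2(\rho)$,*

$$\mathbb Ev^{\rm act}=B^{-1}b_v^{\rm act}+o(B^{-1}),\qquad b_v^{\rm act}=-\sum_jPh_jQh_j\xi.\tag{9}$$

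By (8), plan motion can only accelerate the decrease of the energy, so its contributions from different batches cannot cancel. This differs from the entropic two-point example of Anonymous (2027, Proposition 4), where the coefficient has the sign of $F'$ and slows the descent.

**Proposition 3 (A bias caused entirely by plan motion).** *Let $d=2$, $\rho=\mathcal N(0,I)$, $U=0$ and $V(x)=\frac34x_1^2+\frac14x_2^2$. Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $G=I\pm\gamma J$ with $0<\gamma<1$. For either sign,*

$$v^{\rm fr}=-\xi,\qquad v=-\frac{\xi}{1-\gamma^2},\qquad \xi\ne0.$$

With equally likely signs, this estimator is unbiased and has fixed trace. The frozen update has exactly the population velocity, and the full update does not.

## 5 From One-Step Estimates to Effective Dynamics

Fix a horizon $T$ and an integer $n\ge1$ with $n\tau\le T$. The first result is deterministic.

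**Theorem 4 (First order for every sequence of metrics).** *For any mobilities $M_1,\dots,M_n$, the exact path and every numerical path satisfy*

$$\max_{k\le n}W_2(\rho_k,\nu^M_{k\tau})\le2\Lambda e^{4\Lambda LT}\big(\tau\sqrt{\mathcal I_0}+2e_\tau\big).\tag{10}$$

The bound does not involve the dimension, the variation of the sequence, or a lower bound on the mobilities. We now let the mobilities be estimates of a prescribed sequence.

**Assumption 2 (Adapted estimation).** Each $M_k$ is measurable with respect to $\mathcal F_k$, for a filtration $(\mathcal F_k)$, and $\rho_0$ is $\mathcal F_0$-measurable. The target mobilities $\bar M_k$ are deterministic, with $\lambda I\preceq\bar M_k\preceq\Lambda I$ and $\lambda>0$. The errors $\Delta_k=M_k-\bar M_k$ satisfy

$$\mathbb E\big|\mathbb E[\Delta_k\mid\mathcal F_{k-1}]\big|^2\le\beta^2,\qquad \mathbb E|\Delta_k|^2\le\sigma^2.$$

**Theorem 5 (Sharp averaging on Wasserstein space).** *Under Assumptions 1 and 2, the exact path and every numerical path satisfy*

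$$\Big(\mathbb E\max_{k\le n}W_2^2(\rho_k,\nu^{\bar M}_{k\tau})\Big)^{1/2}\le C\Big\{\big(\beta+\sigma\sqrt\tau+\tau\big)\sqrt{\mathcal I_0}+(\mathbb Ee_\tau^2)^{1/2}\Big\},\tag{11}$$

*where $C$ depends only on $\lambda,\Lambda,L,T$.*

For independent copies of an estimator $\widehat G_B$, the choice $\bar M=\mathbb E[\widehat G_B^{-1}]$ gives $\beta=0$. At fixed $B$, the scheme therefore converges to the Wasserstein gradient flow for the harmonic mean $(\mathbb E[\widehat G_B^{-1}])^{-1}$.

For the population flow, take $\bar M=(G^\star)^{-1}$. Consider the trace-normalized ridge estimator of Anonymous (2027) with independent bounded features. Its inverse is a smooth function of the sample covariance, which ranges over a compact convex set. Taylor's formula gives $\beta=O(B^{-1})$ and $\sigma=O(B^{-1/2})$. Thus (11) yields the bound $B^{-1}+\sqrt{\tau/B}+\tau+e_\tau$ on the whole space.

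**Corollary 6 (Infinite horizon).** *Suppose also that $\nabla^2V\succeq\kappa I$ with $\kappa>0$, that $U$ is convex, that $\bar M_k=\bar M$ and $M_k\succeq\lambda I$ for all $k$, and that $\tau\le1$. Then the exact path satisfies (11) with the supremum over all $k\ge0$, and $C$ depends only on $\kappa,\lambda,\Lambda,L$.*

### 5.1 Dependent refreshment

For moving averages and overlapping batches, the conditional bias $\beta$ does not vanish, even relative to the mean mobility. The next bound uses only the partial sums of the errors.

**Theorem 7 (Averaging without a martingale structure).** *For any two sequences of mobilities, put $\alpha=\max_{j\le n}\big|\tau\sum_{k\le j}(M_k-\bar M_k)\big|$. The exact path driven by $(M_k)$ satisfies*

$$\max_{k\le n}W_2(\rho_k,\nu^{\bar M}_{k\tau})\le C(\Lambda,L,T)\sqrt{(d+\mathcal I_0)(\alpha+\tau)}.\tag{12}$$

*In particular, if $(M_k)$ is stationary and ergodic and $\bar M_k=\mathbb EM_1$, the left side tends to zero almost surely as $\tau\to0$.*

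### 5.2 Sharpness and limits

**The three terms are attained.** We adapt the location example of Anonymous (2027, Appendix D.4). Take $d=1$, $V=x^2/2$, $U=0$, $\rho_0=\mathcal N(1,1)$, $\bar M=1$ and $n\tau=1$. Let $M_k=1-\beta\pm\gamma$ with independent fair signs and $\beta,\gamma,\tau\le1/4$, so that $\sigma^2=\beta^2+\gamma^2$. Then $\nu_1^{\bar M}=\mathcal N(e^{-1},1)$ and $\rho_n=\mathcal N(m,1)$, where $m=\prod_k(1+\tau M_k)^{-1}\in[e^{-2},1]$. The variable

$$1+\log m=\sum_k\big(\tau-\log(1+\tau M_k)\big)$$

has mean at least $\beta+c\tau$ and variance at least $c\gamma^2\tau$, for an absolute $c>0$. Hence the left side of (11) is at least a constant times $\beta+\sigma\sqrt\tau+\tau$.

**Convexity alone is insufficient.** In $\mathbb R^2$, take the energy equal to $\int x_1\,d\mu$ on measures carried by $\{x_2=0\}$ and $+\infty$ elsewhere. It is convex along generalized geodesics for every $G$. A step translates the measure by $\tau/G_{11}$. For $M=I\pm\gamma J$ the speed is $1-\gamma^2$, whereas the flow of the mean mobility has speed $1$. Mielke et al. (2023) found the same obstruction for multivalued subdifferentials. Theorem 5 thus depends on the form of the energy in (1).

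**Scope.** Our costs are constant in space, the energy is independent of time, and the diffusion is linear. We work directly at zero regularization and prove nothing about Sinkhorn penalties. For the frozen control we identify the velocity, but we do not construct its flow.

## 6 Conclusion

On Wasserstein space, the JKO scheme remains first-order accurate however irregularly its Mahalanobis metric changes. Estimation adds a fluctuation of size $\sigma\sqrt\tau$ and a drift governed by the bias of the inverse metric. The drift can therefore be removed by debiasing a $d\times d$ matrix, with no additional proximal solve. The part of the drift due to plan motion is explicit and always favors descent.

## References

A. Alfonsi, B. Jourdain, and A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. *Electronic Journal of Probability*, 20, 2015.

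L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

Anonymous. Statistical bias and effective dynamics of JKO schemes with estimated ground geometry. Under review at ICLR, 2027.

F. Bolley, I. Gentil, and A. Guillin. Convergence to equilibrium in Wasserstein distance for Fokker–Planck equations. *Journal of Functional Analysis*, 263, 2012.

X. Cheng, J. Lu, Y. Tan, and Y. Xie. Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. *IEEE Transactions on Information Theory*, 70, 2024.

D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems*, 39, 2019. Numbering as in arXiv:1902.07621.

B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8, 1970.

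G. De Philippis, A. R. Mészáros, F. Santambrogio, and B. Velichkov. BV estimates in optimal transportation and applications. *Archive for Rational Mechanics and Analysis*, 219, 2016.

Y. Deng, Y. Gao, and L. Wang. Homogenization of time-discrete gradient flows. arXiv:2607.25206, 2026.

S. Di Marino and F. Santambrogio. JKO estimates in linear and non-linear Fokker–Planck equations, and Keller–Segel: $L^p$ and Sobolev bounds. *Annales de l'Institut Henri Poincaré C*, 39, 2022.

M. Fathi. Stein kernels and moment maps. *Annals of Probability*, 47, 2019.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

E. Kopfer. Gradient flow for the Boltzmann entropy and Cheeger's energy on time-dependent metric measure spaces. *Calculus of Variations and Partial Differential Equations*, 57, 2018.

A. Mielke, R. Rossi, and A. Stephan. On time-splitting methods for gradient flows with two dissipation mechanisms. arXiv:2307.16137, 2023.

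G. Peyré, C. Poon, and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.

C. Rankin and T.-K. L. Wong. JKO schemes with general transport costs. arXiv:2402.17681, 2024.

[Split-step] Split-step method for gradient systems with two or more dissipation potentials. arXiv:2612.13542, 2026.

## A One-Step Estimates

### A.1 Results used from the literature

**(F1)** If two probability densities on $\mathbb R^d$ are positive and of class $C^{0,1/2}_{\rm loc}$, the Brenier map between them is a $C^{1,1/2}_{\rm loc}$ diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin & Figalli, 2019, Corollary 5). A $W_G$-optimal map has the form $M\nabla u$ with $u$ convex. This gives (4), with $f=(u-\frac12x^\top Gx)/\tau\in C^{2,1/2}_{\rm loc}$.

**(F2)** In the coordinates $G^{1/2}x$, the energy $F$ is $(-\Lambda L)$-convex along generalized geodesics. Consequently $\mathsf R_\tau(\cdot,G)$ is well defined and $W_2$-continuous, and the gradient flow depends continuously on its initial state. The JKO iterates for a fixed $G$ converge to the flow when the step tends to zero and the initial states converge with bounded energy (Ambrosio et al., 2008, Theorems 4.0.4, 4.1.2, 4.2.2 and Section 9.3).

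**(F3)** Let $\rho\in\mathcal P_2(\mathbb R^d)$ have $s_\rho\in L^2(\rho)$, and let $S\in L^2(\rho)$ be the gradient of a convex function. Then $s_\rho$ and $S-\mathrm{id}$ belong to $\mathcal T$. The entropy of $\rho$ is finite, and $\mathrm{Ent}(S_\#\rho)\ge\mathrm{Ent}(\rho)+\langle s_\rho,S-\mathrm{id}\rangle$ (Ambrosio et al., 2008, Sections 8.5, 10.1 and 10.4).

### A.2 Exact steps are regular

Let $\mu=\mathsf R_\tau(\rho,G)$, and let $M\nabla u$ be the optimal map from $\mu$ to $\rho$. Compare $\mu$ with its images under $\mathrm{id}\pm hz$, for $z\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, and let $h\to0$. With $f$ as in (F1), this gives

$$\int\big[-\operatorname{div}z+z\cdot(\eta_\mu-\nabla f)\big]d\mu=0.$$

Hence $\mu\in W^{1,1}(\mathbb R^d)$ and $\xi_\mu=\nabla f\in L^2(\mu)$.

Let $\Omega$ be the interior of $\{u<\infty\}$. It is convex and carries $\mu$, and $f$ is locally Lipschitz on it. Therefore $\mu=c\exp(f-V-U*\mu)$ on $\Omega$, with $c>0$.

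Suppose $\Omega\ne\mathbb R^d$, and take a ball centered on $\partial\Omega$. Since $u$ has an affine minorant, $\mu\ge c'>0$ on the part of the ball inside $\Omega$. On the remaining part, $\mu=0$. Both parts have positive volume, so $\min(\mu,c')/c'$ is a nonconstant indicator function in $W^{1,1}$ of the ball. This is impossible. Thus $\Omega=\mathbb R^d$, $\mu\in\mathcal R$ and $\epsilon=0$.

### A.3 Proof of Proposition 1

**Integration by parts.** Let $\mu\in\mathcal R$, and let $z\in C^1\cap L^2(\mu)$ have divergence bounded on one side. Then

$$\operatorname{div}z\in L^1(\mu),\qquad\int\operatorname{div}z\,d\mu=-\int z\cdot s_\mu\,d\mu.\tag{13}$$

Indeed, take smooth compactly supported cutoffs $\chi_j\uparrow1$ with $\sup|\nabla\chi_j|\to0$. Then $\int\chi_j\operatorname{div}z\,d\mu=-\int z\cdot(\chi_js_\mu+\nabla\chi_j)\,d\mu$. The right side converges because $s_\mu\in L^2(\mu)$. Monotone convergence applies on the left after adding a constant.

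**The identity (5).** The field $\nabla f$ has Jacobian $H\succ-G/\tau$, so (13) gives $\langle s_\mu(X),g\rangle=-\mathsf E\operatorname{tr}H$. As a function of $X+\tau Mg\sim\rho$, the vector $g$ has Jacobian

$$H(I+\tau MH)^{-1}=H(G+\tau H)^{-1}G=\tau^{-1}\big(G-G(G+\tau H)^{-1}G\big)\preceq G/\tau.$$

So (13) also applies under $\rho$. The right side of (5) therefore equals

$$\mathsf E\operatorname{tr}\big[H-H(G+\tau H)^{-1}G\big]=\tau\,\mathsf E\operatorname{tr}\big[H(G+\tau H)^{-1}H\big]=D.$$

**The inequality (6).** Since $N^{-1}\succeq G$,

$$N^{-1}+rH\succeq\Big(1-\frac r\tau\Big)G+\frac r\tau(G+\tau H).\tag{14}$$

Thus $\Phi(x)=x+rN\nabla f(x)$ is $N$ times the gradient of a uniformly convex $C^{2,1/2}_{\rm loc}$ function. It is a diffeomorphism, and $Z=\Phi(X)$ has a positive $C^{0,1/2}_{\rm loc}$ density. The same holds for $Z'$. By (F1), $Z'=\nabla\psi(Z)$ for a convex $\psi$ whose gradient is a $C^1$ diffeomorphism. Define the positive definite matrices

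$$S=\nabla^2\psi(Z),\qquad a=N+rNHN,\qquad a'=N+r'NH'N.$$

The fields $N\Phi$ and $N\nabla\psi\circ\Phi$ lie in $L^2(\mu)$. Their divergences are $\operatorname{tr}a\ge0$ and $\operatorname{tr}(Sa)\ge0$. By (13),

$$\langle Z-Z',Ns_\mu(X)\rangle=\mathsf E\operatorname{tr}[(S-I)a].$$

Exchanging the two steps gives $\langle Z'-Z,Ns_{\mu'}(X')\rangle=\mathsf E\operatorname{tr}[(S^{-1}-I)a']$. For any factorizations $a=RR^\top$ and $a'=R'R'^\top$, the left side of (6) is therefore

$$\mathsf E\big[\,|S^{1/2}R-S^{-1/2}R'|_{\rm HS}^2-|R-R'|_{\rm HS}^2\big]\ge-2\,\mathsf E|R-N^{1/2}|^2_{\rm HS}-2\,\mathsf E|R'-N^{1/2}|_{\rm HS}^2.$$

If $r=r'=0$, take $R=R'=N^{1/2}$. No restriction on $N$ is then needed, which proves the last assertion.

For $r>0$, put $A=I+rN^{1/2}HN^{1/2}\succ0$ and $R=N^{1/2}A^{1/2}$. Use $(\sqrt x-1)^2\le(x-1)^2/x$ and then (14):

$$\begin{aligned}|R-N^{1/2}|^2_{\rm HS}&\le\Lambda\operatorname{tr}\big[(A-I)A^{-1}(A-I)\big]=\Lambda r^2\operatorname{tr}\big[N^{1/2}H(N^{-1}+rH)^{-1}HN^{1/2}\big]\\&\le\Lambda^2r\tau\operatorname{tr}\big[H(G+\tau H)^{-1}H\big].\end{aligned}$$

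The expectation of the last expression is $\Lambda^2rD$. The same bound for the second step proves (6). □

## B Full and Frozen Transport Objectives

### B.1 Proof of Theorem 2

**A common formulation.** Let $\mathcal C\subset L^2(\rho)$ be the closed convex cone of gradients of convex functions. Set $K=M$ for the full update and $K=I$ for the frozen update. By Brenier's theorem, either update is $(\mathrm{id}+\tau w_\tau)_\#\rho$, where $w_\tau$ minimizes

$$\mathcal J_\tau(w)=\frac{F((\mathrm{id}+\tau w)_\#\rho)-F(\rho)}\tau+\frac12\langle w,Gw\rangle\quad\text{subject to}\quad\mathrm{id}+\tau w\in K\mathcal C.$$

Convexity of the entropy along generalized geodesics makes $\mathcal J_\tau$ strongly convex, with modulus $\Lambda^{-1}-\tau L\ge(2\Lambda)^{-1}$. It is lower semicontinuous and $\mathcal J_\tau(0)=0$. Hence the minimizer exists and is unique.

**The limit.** Let $\mathcal J(w)=\langle\xi,w\rangle+\frac12\langle w,Gw\rangle$. Apply (F3) in the coordinates $K^{-1/2}x$, and Taylor's formula to $V$ and $U$. Every admissible $w$ lies in $K\mathcal T$ and satisfies

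$$\mathcal J_\tau(w)\ge\mathcal J(w)-\tfrac12\tau L\|w\|^2.\tag{15}$$

Since $\mathcal J_\tau(w_\tau)\le0$, we obtain $\|w_\tau\|\le4\Lambda\|\xi\|$.

For $\psi\in C_c^\infty$, the field $w=K\nabla\psi$ is admissible for small $\tau$, and the change-of-variables formula gives $\mathcal J_\tau(w)\to\mathcal J(w)$. These fields are dense in $K\mathcal T$. With (15), it follows that $\mathcal J_\tau(w_\tau)$ and $\mathcal J(w_\tau)$ both tend to $\min_{K\mathcal T}\mathcal J$. By strong convexity, $w_\tau$ converges in $L^2(\rho)$ to the minimizer $w_0$ of $\mathcal J$ on $K\mathcal T$.

If the gradient of a $C^1$ function lies in $L^2(\rho)$, it belongs to $\mathcal T$: truncate the function, cut it off, and mollify. Thus $\nabla\varphi$ and $\eta_\rho$ lie in $\mathcal T$, and so does $\xi$ by (F3). Therefore $w_0=-M\xi$ when $K=M$, and $w_0=-(PGP)^{-1}\xi$ when $K=I$.

The first quotient in (7) equals $\langle\nabla\varphi,w_\tau\rangle+O(\tau\|w_\tau\|^2)$ and tends to $\langle\nabla\varphi,Pw_0\rangle$. The second equals $\mathcal J_\tau(w_\tau)-\frac12\langle w_\tau,Gw_\tau\rangle$ and tends to $\langle\xi,Pw_0\rangle$. By (15) and the bound on $w_\tau$, both quotients are bounded uniformly in $G$ and in $\tau\le1$. Dominated convergence allows us to take expectations.

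**The contrast.** Put $y=(QMQ)^{-1}QM\xi\in\mathcal T^\perp$ and $z=M(\xi-y)$. Then $Qz=0$ and $PGz=\xi$. Hence $v^{\rm fr}=-z=v+PMy$, which is the formula in (8). Moreover,

$$\langle\xi,v^{\rm act}\rangle=-\big\langle QM\xi,(QMQ)^{-1}QM\xi\big\rangle\le-\Lambda^{-1}\|QM\xi\|^2.$$

Taking expectations gives the criterion for $\mathbb Ev^{\rm act}=0$.

Suppose $\rho$ is positive and $C^2$. Elements of $\mathcal T$ are then $L^2_{\rm loc}$ limits of gradients, so they are curl-free. Conversely, a curl-free $C^1$ field in $L^2(\rho)$ is a gradient and lies in $\mathcal T$. Thus $QM\xi=0$ exactly when $M\nabla\xi$ is symmetric everywhere. Both factors are symmetric, so this means that they commute.

**The expansion.** Let $G=I+h$. For $|h|\le1/2$, Neumann series give $QMP=-QhP+O(|h|^2)$ and $(QMQ)^{-1}=Q+O(|h|)$. Hence

$$\|v^{\rm act}+PhQh\xi\|\le C|h|^3\|\xi\|.$$

The same bound holds for $|h|>1/2$, with $C=C(\Lambda)$, because $\|v^{\rm act}\|\le2\Lambda\|\xi\|$. Taking expectations proves (9). □

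### B.2 Proof of Proposition 3

Here $\xi=\frac12(x_1,-x_2)$ and $J\xi=\frac12(-x_2,x_1)$. The latter generates a rotation, so $\nabla\cdot(\rho J\xi)=0$ and $PJ\xi=0$. Hence $PG\xi=\xi$ and $v^{\rm fr}=-\xi$. Since $M=(I\mp\gamma J)/(1-\gamma^2)$, we have $v=-\xi/(1-\gamma^2)$. □

## C Effective Dynamics

It suffices to treat $\rho_0\in\mathcal R$. For numerical paths this holds by definition. For the exact path, replace $\rho_0$ by $\rho_0^\delta=\rho_0*\mathcal N(0,\delta I)$. Its score is a conditional expectation of the score of $\rho_0$, so (2) gives $\mathcal I(\rho_0^\delta)^{1/2}\le\sqrt{\mathcal I_0}+L\sqrt{\delta d}$. In particular $\rho_0^\delta\in\mathcal R$. The bounds pass to the limit $\delta\to0$ by (F2) and Fatou's lemma.

### C.1 Two preliminary estimates

For a path in $\mathcal R$, use the diffeomorphisms (4) to realize $X_k\sim\rho_k$ on one probability space, with

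$$X_{k-1}=X_k+\tau M_kg_k.$$

Let $D_k$ be the dissipation of step $k$. Put $g_0=\xi_{\rho_0}(X_0)$, $\epsilon_0=0$, $\delta_k=\|g_k-g_{k-1}\|$ and $\ell=\Lambda LT$.

**Lemma 8 (Summable dissipation).** *With $\Gamma=e^{2\ell}\big(\sqrt{\mathcal I_0}+2\sum_{k\le n}\epsilon_k\big)$,*

$$\max_{k\le n}\|g_k\|\le\Gamma,\qquad\sum_{k=1}^n(\delta_k^2+2D_k)\le2(1+\ell)\Gamma^2.$$

*Proof.* By (5), (2) and the definition of the residual,

$$0\le D_k\le\langle g_{k-1}-g_k,g_k\rangle+\tau\Lambda L\|g_k\|^2+(\epsilon_{k-1}+\epsilon_k)\|g_k\|.$$

Cauchy–Schwarz gives $(1-\tau\Lambda L)\|g_k\|\le\|g_{k-1}\|+\epsilon_{k-1}+\epsilon_k$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, the first bound follows. Expanding the inner product instead gives

$$\|g_k\|^2+\delta_k^2+2D_k\le\|g_{k-1}\|^2+2\tau\Lambda L\|g_k\|^2+2(\epsilon_{k-1}+\epsilon_k)\|g_k\|.\tag{16}$$

Sum over $k$ and use $\mathcal I_0+4\Gamma\sum_k\epsilon_k\le2\Gamma^2$. □

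**Lemma 9 (Distance between interpolations).** *In the setting of Proposition 1, let $r\in[0,\tau]$ and $r'\in[0,\tau']$ decrease at unit speed for $t\in[t_0,t_1]$. Let $w(t)$ be the $W_2$ distance between the laws of $Z$ and $Z'$, and put*

$$p=\Lambda^2L(r\|g\|+r'\|g'\|)+\Lambda(\epsilon+\epsilon'),\qquad q=2\Lambda^2(rD+r'D').$$

*Then*

$$w(t_1)\le e^{\Lambda L(t_1-t_0)}\Big[\Big(w(t_0)^2+2\int_{t_0}^{t_1}q\,dt\Big)^{1/2}+\int_{t_0}^{t_1}p\,dt\Big].\tag{17}$$

*The same holds for a continuous concatenation of finitely many such pairs of curves.*

*Proof.* The function $w$ is Lipschitz. At an interior time $t$, couple $Z$ and $Z'$ optimally. Then $(Z-hNg,Z'-hNg')$ couples the two laws at time $t+h$. Hence, for almost every $t$,

$$\tfrac12(w^2)'\le-\langle Z-Z',N(g-g')\rangle.$$

Split $g$ into $s_\mu(X)$, $\eta_\mu(X)$ and a remainder of norm $\epsilon$, and split $g'$ likewise. Apply (6) to the scores. Apply (2) to the drifts, with $\|X-X'\|\le w+\Lambda(r\|g\|+r'\|g'\|)$. This gives

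$$\tfrac12(w^2)'\le\Lambda Lw^2+pw+q.$$

Thus $y=e^{-\Lambda L(t-t_0)}w$ satisfies $y(t)^2\le Y(t):=w(t_0)^2+2\int_{t_0}^{t_1}q+2\int_{t_0}^tpy$. Since $Y'\le2p\sqrt Y$, integration gives (17). The differential inequality also holds almost everywhere along a concatenation. □

### C.2 Proof of Theorem 4

On $[(k-1)\tau,k\tau]$, interpolate the given path by the law of $X_k+(k\tau-t)M_kg_k$. This curve is continuous and passes through every $\rho_k$.

For an integer $m$, consider also the exact path from $\rho_0$ with step $\tau/m$ that uses each $M_k$ for $m$ consecutive steps. Interpolate it in the same way. At every time the two curves have the same mobility, so Lemma 9 applies with $N=M_k$ and $w(0)=0$.

By Lemma 8, the refined path contributes $O(m^{-1})$ to $\int p$ and $O(m^{-2})$ to $\int q$. The given path contributes at most

$$2\Lambda^2\tau^2\sum_kD_k\le2(1+\ell)\Lambda^2\tau^2\Gamma^2$$

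to $2\int q$, and at most

$$\tfrac12\Lambda^2LT\tau\Gamma+\Lambda\tau\sum_k\epsilon_k\le\tfrac12(1+\ell)\Lambda\tau\Gamma$$

to $\int p$.

The energy of the refined path never exceeds $F(\rho_0)$. Applying (F2) on each of the $n$ intervals in turn, we see that its value at time $k\tau$ converges to $\nu^M_{k\tau}$ as $m\to\infty$. Therefore

$$W_2(\rho_k,\nu^M_{k\tau})\le e^\ell\Lambda\tau\Gamma\Big(\sqrt{2(1+\ell)}+\tfrac12(1+\ell)\Big)\le2e^{2\ell}\Lambda\tau\Gamma,$$

which is (10). □

### C.3 Proof of Theorem 5

By Theorem 4, a numerical path is within $C(\tau\sqrt{\mathcal I_0}+e_\tau)$ of the exact path with the same mobilities. Also, $\nu^{\bar M}$ is within $C\tau\sqrt{\mathcal I_0}$ of the exact path $(\rho'_k)$ driven by $(\bar M_k)$. It remains to compare two exact paths.

Write $w_k=W_2(\rho_k,\rho_k')$ and $w_*=\max_{k\le n}w_k$. Lemma 8 applies to both paths with the deterministic constant $\Gamma=e^{2\ell}\sqrt{\mathcal I_0}$. In particular, $w_*\le2\Lambda T\Gamma$.

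**Step 1: the common mobility.** Put

$$\theta_k=\min\{1,|\Delta_k|/\lambda\},\qquad N_k=(1-\theta_k)\bar M_k.$$

Then $N_k\preceq\bar M_k$ and $N_k\preceq M_k$. The second inequality is trivial if $\theta_k=1$, and otherwise follows from $M_k\succeq\bar M_k-|\Delta_k|I$ and $\lambda I\preceq\bar M_k$.

Let $\widetilde w_k$ be the $W_2$ distance between the laws of $X_k+\tau N_kg_k$ and $X_k'+\tau N_kg_k'$. If $N_k=0$, then $w_k=\widetilde w_k$. Otherwise apply Lemma 9 as $r=r'$ runs from $\tau$ to $0$. In both cases,

$$w_k\le e^{\Lambda L\tau}\Big[\big(\widetilde w_k^2+2\Lambda^2\tau^2(D_k+D_k')\big)^{1/2}+\Lambda^2L\tau^2\Gamma\Big].$$

With the deterministic factor $\kappa_\tau=(1+\tau)e^{2\Lambda L\tau}\le1+C\tau$, Young's inequality gives

$$w_k^2\le\kappa_\tau\widetilde w_k^2+C\tau^2(D_k+D_k')+C\tau^3\mathcal I_0.\tag{18}$$

**Step 2: the remaining mobility.** Now couple $X_{k-1}$ and $X'_{k-1}$ optimally for $W_2$, and put $E=X_{k-1}-X'_{k-1}$. This also determines a coupling of $X_k$ and $X'_k$. Since $M_k-N_k=\Delta_k+\theta_k\bar M_k$,

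$$(X_k+\tau N_kg_k)-(X_k'+\tau N_kg_k')=E-\tau\zeta,\qquad\zeta=\Delta_kg_k+\theta_k\bar M_k(g_k-g_k').$$

Define $\zeta^-=\Delta_kg_{k-1}+\theta_k\bar M_k(g_{k-1}-g'_{k-1})$. Because $\theta_k\le|\Delta_k|/\lambda$,

$$\|\zeta\|\le C|\Delta_k|\Gamma,\qquad\|\zeta-\zeta^-\|\le C|\Delta_k|(\delta_k+\delta_k').$$

Both paths are exact, so $g_{k-1}=\xi_{\rho_{k-1}}(X_{k-1})$, and similarly for $g'_{k-1}$. The last assertion of Proposition 1, together with (2), gives

$$\langle E,\bar M_k(g_{k-1}-g'_{k-1})\rangle\ge-\Lambda Lw_{k-1}^2.$$

Expanding $\widetilde w_k^2\le\|E-\tau\zeta\|^2$, we obtain

$$\widetilde w_k^2\le(1+2\Lambda L\tau)w_{k-1}^2-2\tau\,\phi_k(\Delta_k)+C\tau|\Delta_k|(\delta_k+\delta_k')w_{k-1}+C\tau^2|\Delta_k|^2\mathcal I_0,\tag{19}$$

where $\phi_k(A)=\langle E,Ag_{k-1}\rangle$ for a matrix $A$. The linear functional $\phi_k$ is determined by $\rho_{k-1}$ and $\rho'_{k-1}$ through their unique optimal plan. It is therefore $\mathcal F_{k-1}$-measurable, and $|\phi_k(A)|\le\Gamma w_{k-1}|A|$.

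**Step 3: summation along a path.** Bound the third term of (19) by

$$C\,\frac{\delta_k^2+\delta_k'^2}{\mathcal I_0}\,w_{k-1}^2+C\tau^2|\Delta_k|^2\mathcal I_0.$$

Combining this with (18) gives

$$w_k^2\le(1+c_k)w_{k-1}^2-2\kappa_\tau\tau\,\phi_k(\Delta_k)+C\tau^2\big(|\Delta_k|^2\mathcal I_0+D_k+D'_k+\tau\mathcal I_0\big),$$

where $c_k=C\tau+C(\delta_k^2+\delta_k'^2)/\mathcal I_0$. By Lemma 8, $\sum_kc_k\le C$ and $\sum_k(D_k+D_k')\le C\mathcal I_0$ for every realization. Sum over $k$, use $w_0=0$, and apply the discrete Gronwall inequality:

$$w_*^2\le C\tau\max_{j\le n}\Big|\sum_{k\le j}\phi_k(\Delta_k)\Big|+C\tau^2\mathcal I_0\Big(1+\sum_{k\le n}|\Delta_k|^2\Big).\tag{20}$$

**Step 4: expectation.** Let $x=(\mathbb Ew_*^2)^{1/2}<\infty$. Write $\Delta_k=\Delta_k^{\rm p}+\Delta_k^{\rm m}$ with $\Delta_k^{\rm p}=\mathbb E[\Delta_k\mid\mathcal F_{k-1}]$. Cauchy–Schwarz gives

$$\tau\,\mathbb E\sum_k|\phi_k(\Delta_k^{\rm p})|\le T\Gamma\beta x.$$

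The variables $\phi_k(\Delta_k^{\rm m})$ are bounded martingale differences, and $\mathbb E|\Delta_k^{\rm m}|^2\le4\sigma^2$. By the inequality of Davis (1970), the expected maximum of a real martingale is at most a universal constant times its expected square function. Hence

$$\tau\,\mathbb E\max_j\Big|\sum_{k\le j}\phi_k(\Delta_k^{\rm m})\Big|\le C\tau\Gamma\,\mathbb E\Big[w_*\Big(\sum_k|\Delta_k^{\rm m}|^2\Big)^{1/2}\Big]\le C\Gamma\sigma\sqrt\tau\,x.$$

Taking expectations in (20) yields

$$x^2\le C\sqrt{\mathcal I_0}\,(\beta+\sigma\sqrt\tau)\,x+C\mathcal I_0(\tau^2+\sigma^2\tau).$$

Solving this quadratic inequality proves (11). □

### C.4 Proof of Corollary 6

The energy is now $\kappa$-convex along $W_2$ geodesics and convex along $W_{\bar G}$ geodesics, where $\bar G=\bar M^{-1}$. Hence $F-\min F\le\mathcal I/(2\kappa)$, and the flow $\mathsf S_t$ with mobility $\bar M$ is nonexpansive in $W_{\bar G}$ (Ambrosio et al., 2008, Section 2.4 and Theorem 4.0.4).

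Put $\mathcal E_k=F(\rho_k)-\min F$ and $i_k=\mathcal I(\rho_k)$. Minimality in (1), together with $M_k\succeq\lambda I$, gives $\mathcal E_k+\frac12\lambda\tau i_k\le\mathcal E_{k-1}$. Inequality (16) gives $i_k\le i_{k-1}+2\tau\Lambda Li_k$. For $\mathcal L_k=i_k+\lambda^{-1}(4\Lambda L+2)\mathcal E_k$, it follows that

$$\mathcal L_k-\mathcal L_{k-1}\le-\tau i_k\le-c\tau\mathcal L_k.$$

Thus $i_k\le Ce^{-c'k\tau}\mathcal I_0$ for every realization, with $c'>0$.

Let $m=\lceil1/\tau\rceil$, so that $1\le m\tau\le2$. Nonexpansiveness and the triangle inequality give

$$\sup_{k\ge0}W_{\bar G}(\rho_k,\mathsf S_{k\tau}\rho_0)\le\sum_{j\ge0}\max_{k\le m}W_{\bar G}(\rho_{jm+k},\mathsf S_{k\tau}\rho_{jm}).$$

Apply Theorem 5 to the $j$th term, with horizon $2$, initial state $\rho_{jm}$ and Fisher bound $Ce^{-c'j}\mathcal I_0$. The resulting $L^2$ bounds form a convergent geometric series. The distances $W_{\bar G}$ and $W_2$ are equivalent with constants depending on $\lambda$ and $\Lambda$, which completes the proof. □

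### C.5 Proof of Theorem 7

By Theorem 4, it suffices to compare $\nu^M$ and $\nu^{\bar M}$. We do so through their stochastic equations. Put $A_t=\int_0^t(M-\bar M)\,ds$, so that $|A_t|\le\alpha\le\Lambda T$ on $[0,n\tau]$.

**Coupling the noises.** Let $C_k=2(\alpha I+A_{k\tau})$. Then $0\preceq C_k\preceq4\alpha I$ and

$$C_{k-1}+2\tau M_k=C_k+2\tau\bar M_k.$$

Take independent vectors $Z_0\sim\mathcal N(0,C_0)$ and $\omega_k\sim\mathcal N(0,2\tau M_k)$. Define $(Z_k,\bar\omega_k)$ recursively, using fresh randomness. Draw it from $\mathcal N(0,C_k)\otimes\mathcal N(0,2\tau\bar M_k)$, conditioned on the sum of the two components being $Z_{k-1}+\omega_k$.

By induction, $Z_{k-1}+\omega_k$ has law $\mathcal N(0,C_k+2\tau\bar M_k)$ and is independent of $\bar\omega_1,\dots,\bar\omega_{k-1}$. Hence $Z_k,\bar\omega_1,\dots,\bar\omega_k$ are independent with the stated laws, and

$$\sum_{j\le k}(\omega_j-\bar\omega_j)=Z_k-Z_0.$$

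Fill in the grid intervals with independent Gaussian bridges. This produces processes $\Xi$ and $\bar\Xi$ with the laws of $\int\sqrt{2M}\,d\mathsf B$ and $\int\sqrt{2\bar M}\,d\mathsf B$, and

$$\sup_t\|\Xi_t-\bar\Xi_t\|\le C\sqrt{d(\alpha+\tau)}.$$

**Averaging the drift.** Solve the two equations with these noises and a common independent initial value of law $\rho_0$. Call the solutions $Y$ and $\bar Y$, and put $\bar\eta_t=\eta_{\nu_t^{\bar M}}(\bar Y_t)$. By (2),

$$\|Y_t-\bar Y_t\|\le\Lambda L\int_0^t\|Y_s-\bar Y_s\|\,ds+\Big\|\int_0^t\dot A_s\bar\eta_s\,ds\Big\|+\|\Xi_t-\bar\Xi_t\|.\tag{21}$$

Expanding $\mathcal I(\rho_0)$ and using (13) gives $\|\bar\eta_0\|^2\le\mathcal I_0+2dL$. With $K=\sqrt{d+\mathcal I_0}$, inequality (2) and Gronwall's lemma then give

$$\|\bar\eta_t\|\le CK,\qquad\|\bar\eta_t-\bar\eta_s\|\le CK|t-s|^{1/2}.$$

In the middle term of (21), replace $\bar\eta$ by its piecewise constant approximation on a mesh of size $h$. The error is at most $CK\sqrt h$. Summation by parts bounds the remaining sum by $CK\alpha(1+h^{-1/2})$. Choose $h=\alpha+\tau$ and apply Gronwall's lemma to (21). This proves (12).

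In the stationary ergodic case, Birkhoff's theorem gives $\sum_{k\le j}(M_k-\mathbb EM_1)=o(j)$ almost surely. Hence $\alpha\to0$ as $\tau\to0$, and the last assertion follows. □
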